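# A short proof of the Izmailov–Solodov convergence theorem for the constrained Gauss–Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a sufficiently smooth equation with a closed convex constraint, and a singular solution at which the equation mapping is 2-regular in a feasible null direction of the Jacobian. Izmailov and Solodov proved, under any one of three additional conditions on the constraint set, that the constrained Gauss–Newton method converges to this solution with asymptotic ratio 1/2 from a truncated cone around that direction. We give a short, self-contained proof of their theorem, using neither the Newton step nor the theory of perturbed Newton methods. Each of the three conditions implies the same error bound, and under this bound a single comparison with a feasible point controls the step. For polyhedral sets, the proof needs no additional condition, which answers a question of those authors. The argument also covers the constrained Levenberg–Marquardt method, with regularization parameter at most of the order of the squared residual, and the LP-Newton method.

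**Keywords** Constrained equations · singular solutions · 2-regularity · Gauss–Newton method · Hoffman's error bound · Levenberg–Marquardt method · LP-Newton method

**Mathematics Subject Classification** 47J05 · 65H10 · 65K15

## 1 Introduction

Griewank [5] showed that Newton's method converges linearly to certain singular solutions from starlike domains. Izmailov, Kurennoy and Solodov [7] developed a corresponding theory for perturbed Newton methods under 2-regularity; weaker smoothness assumptions are treated in [2]. For constrained equations, interior feasible directions of 2-regularity were studied in [3]. Directions that are merely feasible were then considered by Izmailov and Solodov, whose main result [8, Theorem 3.1] is the subject of this note.

The proof in [8], the only one we know of, has three stages. It starts from estimates of the unconstrained Newton step [4, Lemma 1]. It then bounds the Gauss–Newton residual by comparing that step with a feasible one, separately under each of three conditions on the constraint set. Finally, it invokes the perturbed Newton theory [7, Lemma 1, Theorem 1].

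We replace all three stages by a direct argument. A lower bound on the Jacobian shows that the next iterate is close to any feasible point with small linearized residual. The trapezoidal rule provides such a point, and a geometric series keeps the iterates in the cone. This gives all the conclusions of [8, Theorem 3.1], for feasible and infeasible starting points. It also removes the extra assumption made there for polyhedral sets, as asked in [8, Section 6].

Several ingredients have earlier sources. Testing the subproblem at a feasible point of the null space, about halfway to the solution, is the idea of [8, Proposition 3.1, Remark 3.1]. Here that point is chosen by projection, which unifies the cases. Rescaling the null-space component to invert a nearly singular operator is a known device; see, e.g., [10, Lemma 2]. Summing the changes of direction of the iterates follows [5, 7]. The polyhedral error bound is Hoffman's [6], and we include its standard short proof.

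Section 2 fixes the setting. Section 3 proves the theorem, Section 4 carries the proof over to two other methods, and Section 5 comments on the scope of the results.

Norms are Euclidean, or the induced operator norms. We write $\ker A$ and $\operatorname{im}A$ for the null space and range of a linear operator $A$, and $\operatorname{dist}(u,S)$ for the distance from $u$ to a set $S$.

## 2 Problem setting and preliminaries

Let $\bar u$ be a solution of

$$\Phi(u)=0,\qquad u\in P, \tag{1}$$

where $\Phi:\mathbb R^p\to\mathbb R^p$ and $P\subset\mathbb R^p$. The constrained Gauss–Newton (GN) method moves from $u$ to $u^+=u+v^{GN}$, where $v^{GN}$ solves

$$\text{minimize }\ \tfrac12\|\Phi(u)+\Phi'(u)v\|^2\quad\text{subject to }\ u+v\in P. \tag{2}$$

Set $N=\ker\Phi'(\bar u)$, and decompose each vector as $u=u_1+u_2$ with $u_1\in N^\perp$ and $u_2\in N$. The basic hypotheses are those of [8].

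**Assumption A** The set $P$ is closed and convex, $\Phi$ is twice differentiable near $\bar u$, and

$$\|\Phi''(u)-\Phi''(\bar u)\|=O(\|u-\bar u\|)\quad\text{as } u\to\bar u,\ u\in P. \tag{3}$$

A nonzero direction $\bar v\in N$ is feasible for $P$ at $\bar u$, that is, $\bar u+t\bar v\in P$ for small $t>0$. In this direction $\Phi$ is 2-regular at $\bar u$:

$$\operatorname{im}\Phi'(\bar u)+\Phi''(\bar u)[\bar v,N]=\mathbb R^p. \tag{4}$$

For $\varepsilon,\delta>0$, let

$$K_{\varepsilon,\delta}=\left\{u\ \middle|\ 0<\|u-\bar u\|\le\varepsilon,\ \left\|\frac{u-\bar u}{\|u-\bar u\|}-\frac{\bar v}{\|\bar v\|}\right\|\le\delta\right\}.$$

The definition in [8] formally includes the vertex $\bar u$. It has to be left out of the theorem, since for $u=\bar u$ all small positive multiples of $\bar v$ solve (2).

Consider the following conditions.

* **(C1)** $(\bar u+N)\cap K_{\varepsilon_0,\delta_0}\subset P$ for some $\varepsilon_0,\delta_0>0$.
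* **(C2)** $P\cap K_{\varepsilon_0,\delta_0}\subset\bar u+N$ for some $\varepsilon_0,\delta_0>0$.
* **(C3)** $P$ is polyhedral.

Feasibility of $\bar v$ gives (C1) when $\dim N=1$, and (C2) is trivial when $\Phi'(\bar u)=0$. The theorem in [8] assumes either (C1), or (C2), or (C3) together with $N\cap(P-\bar u)\subset\operatorname{span}\{\bar v\}$. We shall use only a common consequence of (C1)–(C3): for $S=P\cap(\bar u+N)$ and some $\kappa,\varepsilon_0,\delta_0>0$,

$$\operatorname{dist}(u,S)\le\kappa\|u_1-\bar u_1\|\quad\text{for all }u\in P\cap K_{\varepsilon_0,\delta_0}. \tag{5}$$

From now on we normalize $\bar u=0$ and $\|\bar v\|=1$, restoring $\bar u$ in the statements of the final results. We say that $u\to0$ *along* $\bar v$ if $u\to0$ and $u/\|u\|\to\bar v$.

The remainder of the trapezoidal rule,

$$T(u)=\Phi(u)-\tfrac12\bigl(\Phi'(0)+\Phi'(u)\bigr)u,$$

satisfies, as $u\to0$,

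$$T(u)=o(\|u\|^2),\qquad\text{and}\qquad T(u)=O(\|u\|^3)\ \text{ for }u\in P. \tag{6}$$

Indeed, $T(u)=R(u)-\frac12R'(u)u$, where $R(u)=\Phi(u)-\Phi'(0)u-\frac12\Phi''(0)[u,u]$. Taylor's formula gives $R'(u)=o(\|u\|)$ and $R(u)=o(\|u\|^2)$. If $u\in P$, then (3) and the mean value inequality on $[0,u]\subset P$ improve these to $O(\|u\|^2)$ and $O(\|u\|^3)$.

## 3 Constrained Gauss–Newton method

We first reduce the three conditions to (5).

**Lemma 3.1** *Under Assumption A, each of (C1)–(C3) implies (5).*

*Proof* Under (C1), we may take $\delta_0\le1$. The angular condition defining $K_{\varepsilon_0,\delta_0}$ reads $\langle u,\bar v\rangle\ge(1-\delta_0^2/2)\|u\|$. Replacing $u\in K_{\varepsilon_0,\delta_0}$ by $u_2$ preserves this positive inner product and does not increase the norm. Hence $u_2\in N\cap K_{\varepsilon_0,\delta_0}\subset S$, and (5) holds with $\kappa=1$.

Under (C2), the left-hand side of (5) is zero.

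Under (C3), (5) is Hoffman's bound [6], whose proof we recall. Let $P=\{u\mid\langle a^i,u\rangle\le b_i,\ i=1,\dots,m\}$, and let $q$ be the projection of $u\in P$ onto $S$. The optimality conditions give
$$u-q=n+\sum_{i\in I}\lambda_ia^i,\qquad n\in N^\perp,\quad\lambda_i\ge0,$$
with the constraints in $I$ active at $q$. By Carathéodory's theorem, we can take the components $a^i_2$, $i\in I$, linearly independent. Then the $\lambda_i$, and hence $n$, are linear functions of $u-q$ determined by $I$. There are finitely many $I$, so $\|n\|\le\kappa\|u-q\|$ with $\kappa$ independent of $u$. Since $\langle a^i,u-q\rangle\le0$ for $i\in I$, we get $\|u-q\|^2\le\langle n,u_1\rangle\le\kappa\|u-q\|\|u_1\|$. $\square$

The next lemma is the only place where 2-regularity is used.

**Lemma 3.2** *Under Assumption A, there exist $\bar\varepsilon,\bar\delta,c>0$ such that*

$$\|z_1\|+\|u\|\|z\|\le c\|\Phi'(u)z\|\quad\text{for all }u\in K_{\bar\varepsilon,\bar\delta},\ z\in\mathbb R^p. \tag{7}$$

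*Proof* Define the linear operator $L_u$ by
$$L_uy=\Phi'(u)\Bigl(y_1+\frac{y_2}{\|u\|}\Bigr)=\Phi'(u)y_1+\frac{\Phi'(u)-\Phi'(0)}{\|u\|}\,y_2 .$$
As $u\to0$ along $\bar v$, it tends to the operator $y\mapsto\Phi'(0)y_1+\Phi''(0)[\bar v,y_2]$. This limit is onto by (4), and hence invertible. Thus $\|y\|\le\frac c2\|L_uy\|$ for all $y$ and all $u\in K_{\bar\varepsilon,\bar\delta}$, with suitable $c$, $\bar\delta$ and $\bar\varepsilon\le1$. Take $y=z_1+\|u\|z_2$. Then $L_uy=\Phi'(u)z$, and both terms on the left of (7) are at most $\|y\|$. $\square$

We describe a step from $u$ to $u^+$ by the single quantity

$$\eta(u)=\frac{\|u_1^+\|}{\|u\|^2}+\frac{\|u^+-u/2\|}{\|u\|}. \tag{8}$$

**Proposition 3.1** *Let Assumption A and (5) hold. Then there exist $\bar\varepsilon,\bar\delta,M>0$ such that (2) has a unique solution for every $u\in K_{\bar\varepsilon,\bar\delta}$, and*

$$\eta(u)\to0\quad\text{as }u\to0\text{ along }\bar v, \tag{9}$$

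$$\eta(u)\le M\left(\frac{\|u_1\|}{\|u\|}+\|u\|\right)\quad\text{for all }u\in P\cap K_{\bar\varepsilon,\bar\delta}. \tag{10}$$

*Proof* Take $\bar\varepsilon,\bar\delta$ from Lemma 3.2, decreasing them as needed below, and let $u\in K_{\bar\varepsilon,\bar\delta}$. By (7), $\Phi'(u)$ is invertible. So the objective of (2) is strongly convex, and $u^+$ exists and is unique. It minimizes over $w\in P$ the norm of
$$\ell(w)=\Phi(u)+\Phi'(u)(w-u).$$

Let $q$ be the projection of $u$ onto $S=P\cap N$. By convexity, $q/2\in S$. Applying (7) to $z=u^+-q/2$, and using $\|\ell(u^+)\|\le\|\ell(q/2)\|$, we obtain

$$\|u^+_1\|+\|u\|\|u^+-q/2\|\le c\|\ell(u^+)-\ell(q/2)\|\le2c\|\ell(q/2)\|. \tag{11}$$

Since $\Phi'(0)q=0$, we have the identity

$$\ell(q/2)=T(u)+\tfrac12\bigl(\Phi'(u)-\Phi'(0)\bigr)(q-u). \tag{12}$$

Now $\Phi'(u)-\Phi'(0)=O(\|u\|)$ and $\|u^+-u/2\|\le\|u^+-q/2\|+\|q-u\|/2$. Dividing (11) by $\|u\|^2$ therefore gives

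$$\eta(u)=O\left(\frac{\|T(u)\|}{\|u\|^2}+\frac{\operatorname{dist}(u,S)}{\|u\|}\right). \tag{13}$$

For $u\in P$, this yields (10) by (5) and (6). For any small $u$, feasibility of $\bar v$ gives $\|u\|\bar v\in S$, so the last quotient in (13) is at most $\bigl\|u/\|u\|-\bar v\bigr\|$. Together with (6), this yields (9). $\square$

The following statement contains [8, Theorem 3.1].

**Theorem 3.1** *Let Assumption A hold. Suppose that one of (C1)–(C3) is satisfied or, more generally, that (5) holds.*

*(a) For some $\bar\varepsilon,\bar\delta>0$, subproblem (2) has a unique solution $v^{GN}$ whenever $u\in K_{\bar\varepsilon,\bar\delta}$. As $u\in P\cap K_{\bar\varepsilon,\bar\delta}$ tends to $\bar u$,*

$$u_1+v_1^{GN}-\bar u_1=O(\|u-\bar u\|^2), \tag{14}$$

$$u_2+v_2^{GN}-\bar u_2=\tfrac12(u_2-\bar u_2)+O(\|u_1-\bar u_1\|)+O(\|u-\bar u\|^2). \tag{15}$$

*(b) Given any $\hat\varepsilon,\hat\delta>0$, there exist $\varepsilon,\delta>0$ such that each $u^0\in K_{\varepsilon,\delta}$, feasible or not, generates a unique GN sequence $\{u^k\}$. This sequence stays in $K_{\hat\varepsilon,\hat\delta}$, satisfies $u_2^k\ne\bar u_2$ for all $k$, and $\|u^k-\bar u\|$ decreases monotonically to zero. Moreover, as $k\to\infty$,*

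$$\frac{\|u_1^{k+1}-\bar u_1\|}{\|u_2^{k+1}-\bar u_2\|}=O(\|u^k-\bar u\|), \tag{16}$$

$$\frac{\|u_2^{k+1}-\bar u_2\|}{\|u_2^k-\bar u_2\|}\to\frac12. \tag{17}$$

*Proof* By Lemma 3.1, Proposition 3.1 applies. In view of (9), we can take $\bar\varepsilon$ and $\bar\delta\le1/2$ so small that $\eta\le1/4$ on $K=K_{\bar\varepsilon,\bar\delta}$. Then $\|u_1^+\|\le\|u\|^2/4$ on $K$, which is (14). By (10), $\|u^+-u/2\|\le M(\|u_1\|+\|u\|^2)$ on $P\cap K$, and projecting onto $N$ gives (15).

To prove (b), note that for $u\in K$ definition (8) implies

$$\frac14\le\frac{\|u^+\|}{\|u\|}\le\frac34,\qquad\frac{\|u_1^+\|}{\|u^+\|}\le\|u\|,\qquad\left\|\frac{u^+}{\|u^+\|}-\frac u{\|u\|}\right\|\le4\eta(u). \tag{18}$$

The last bound uses $\bigl\|a/\|a\|-b/\|b\|\bigr\|\le2\|a-b\|/\|b\|$ with $a=u^+$ and $b=u/2$. Since $u^+$ always lies in $P$, (10) and (18) give

$$\eta(u^+)\le2M\|u\|\quad\text{whenever }u,\,u^+\in K. \tag{19}$$

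We may assume that $\hat\varepsilon\le\bar\varepsilon$ and $\hat\delta\le\bar\delta$. Using (9), choose $\varepsilon\le\hat\varepsilon$ and $\delta\le\hat\delta$ such that
$$\delta+4\eta(u)+32M\varepsilon\le\hat\delta\quad\text{for all }u\in K_{\varepsilon,\delta}.$$
Let $u^0\in K_{\varepsilon,\delta}$, and suppose that $u^0,\dots,u^k\in K_{\hat\varepsilon,\hat\delta}$. Then $u^{k+1}$ is uniquely defined, and $0<\|u^j\|\le(3/4)^j\varepsilon$ for $j\le k+1$. By (18) and (19),
$$\left\|\frac{u^{k+1}}{\|u^{k+1}\|}-\bar v\right\|\le\delta+4\sum_{j=0}^k\eta(u^j)\le\delta+4\eta(u^0)+8M\varepsilon\sum_{j=0}^\infty\Bigl(\frac34\Bigr)^j\le\hat\delta.$$
By induction, the whole sequence lies in $K_{\hat\varepsilon,\hat\delta}$, and its norms decrease to zero.

Finally, every $u\in K$ satisfies $\|u_1\|\le\bigl\|u-\|u\|\bar v\bigr\|\le\|u\|/2$, and so $\|u_2\|\ge\|u\|/2>0$. Thus $u_2^k\neq0$, and the middle bound in (18) gives (16). In particular, $\|u_2^k\|/\|u^k\|\to1$. By (19), $\eta(u^k)\to0$, so $\|u^{k+1}\|/\|u^k\|\to1/2$, and (17) follows. $\square$

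Assumption A alone is not sufficient for the theorem.

*Example 3.1* Let $\Phi(x,y,z)=(x,\,y^2/2,\,yz)$, $P=\{(x,y,z)\mid x\ge z^2\}$, $\bar u=0$ and $\bar v=(0,1,0)$. Assumption A holds, with $N=\{0\}\times\mathbb R^2$. Given $\bar\varepsilon,\bar\delta>0$, fix $s\in(0,\bar\delta)$. For small $t>0$, the point $u=(s^2t^2,t,st)$ lies in $P\cap K_{\bar\varepsilon,\bar\delta}$. Substitution into (2) gives $u^+=(\beta^2t^2,\alpha t,\beta t)$, where $(\alpha,\beta)$ minimizes
$$\beta^4+(\alpha-1/2)^2+(s\alpha+\beta-s)^2.$$
The minimizer is independent of $t$. It differs from $(1/2,s/2)$, where the gradient is $(0,s^3/2)$. Hence $\|u_2^+-u_2/2\|$ is a fixed positive multiple of $t$, while $\|u_1\|+\|u\|^2=O(t^2)$. So (15) fails.

## 4 Constrained Levenberg–Marquardt and LP-Newton methods

In place of (2), the constrained Levenberg–Marquardt (LM) method [9] solves

$$\text{minimize }\ \tfrac12\|\Phi(u)+\Phi'(u)v\|^2+\tfrac12\sigma(u)\|v\|^2\quad\text{subject to }\ u+v\in P, \tag{20}$$

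and the LP-Newton (LPN) method [1] solves

$$\text{minimize }\gamma\quad\text{subject to }\ \|\Phi(u)+\Phi'(u)v\|\le\gamma\|\Phi(u)\|^2,\ \ \|v\|\le\gamma\|\Phi(u)\|,\ \ u+v\in P. \tag{21}$$

Using another norm in (21) only changes the constants below. We argue as in [8, Section 4], but test these subproblems at $q/2$ instead of at the GN iterate.

**Corollary 4.1** *Under the assumptions of Theorem 3.1, assertion (b) holds for the LM method, provided that $\sigma(u)=O(\|\Phi(u)\|^2)$ as $u\to\bar u$, and $\sigma(u)>0$ when $\Phi(u)\ne0$. It also holds for the LPN method, except for uniqueness: an iterative sequence exists, and every such sequence has the stated properties.*

*Proof* Keep the notation of Proposition 3.1, and set $\tilde v=q/2-u$. Since $0\in S$, we have $\|q\|\le\|u\|$, and so $\|u\|/2\le\|\tilde v\|\le3\|u\|/2$. As $u\to0$ along $\bar v$, the proof of that proposition gives $\ell(q/2)=o(\|u\|^2)$. By (7),
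$$\|\Phi(u)\|\ge\|\Phi'(u)\tilde v\|-\|\ell(q/2)\|\ge\frac{\|u\|^2}{2c}-o(\|u\|^2).$$
Hence $\Phi\ne0$ on a sufficiently small $K_{\bar\varepsilon,\bar\delta}$. There (20) is uniquely solvable by strong convexity, and (21) is solvable because it is feasible and has compact sublevel sets.

Testing (20) and (21) at $\tilde v$ gives, respectively,
$$\|\ell(u^+)\|^2\le\|\ell(q/2)\|^2+\sigma(u)\|\tilde v\|^2,\qquad\|\ell(u^+)\|\le\max\{\|\ell(q/2)\|,\ \|\Phi(u)\|\|\tilde v\|\}.$$
In both cases, the right-hand side of (11) gains a term $O(\|u\|\|\Phi(u)\|)$. Thus (13) gains a term of order
$$\frac{\|\Phi(u)\|}{\|u\|}=O\left(\frac{\|u_1\|}{\|u\|}+\|u\|\right),$$
which tends to zero as $u\to0$ along $\bar v$. Therefore (9) and (10) remain valid, uniformly over the solutions of the subproblem. Apart from the uniqueness claim, the proof of Theorem 3.1(b) uses only these two estimates and the inclusion $u^+\in P$. $\square$

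## 5 Concluding remarks

Under Assumption A, the theorem of [8] follows from the Jacobian bound (7), the identity (12) and the error bound (5). The last of these holds for every polyhedral set. In particular, for the reformulation of complementarity problems over the nonnegative orthant in [8, Section 5], only Assumption A needs to be checked.

For general convex sets, Example 3.1 shows that the one-step estimate (15) can fail without (5). We do not know whether the convergence assertion (b) alone remains true under Assumption A only.
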